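# Lot sizing with inventory gains: A direct proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Waterer's theorem that the four constant capacity single item lot sizing problems are NP-hard when inventory is subject to time-varying gains. One reduction from Partition treats the general problem, the problem with Wagner-Whitin costs and both discrete problems at once. No earlier result on lot sizing is used. The instances constructed have demand one and capacity two in every period, and no per unit production or holding costs in any period. A variation, in which the constant capacity is part of the input, shows that the problems remain NP-hard when all gains are at most one.

**Key words:** Lot sizing, inventory gains, deteriorating inventory, constant capacity, computational complexity.

## 1 Introduction

In single item lot sizing, known demands over $n$ periods are met from production or from stock, and the total setup, production and holding cost is minimized. In the model with inventory gains of Waterer (2006), each unit of stock left at the end of period $t$ becomes $\mu_t>0$ units in period $t+1$.

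The classification of Wolsey (2002) distinguishes the general problem (LS), the problem with Wagner-Whitin costs (WW), and the discrete problems with and without a variable initial stock (DLSI and DLS). With constant capacity (CC) and no gains, each has a polynomial time algorithm (Florian and Klein, 1971; van Hoesel and Wagelmans, 1996; Van Vyve, 2003). The main theorem of Waterer (2006, Theorem 1) states that all four are NP-hard once gains (G) are allowed.

Waterer's proof has three ingredients. A rescaling removes the gains from an instance. Two triangular systems determine gains for which this rescaling turns a constant capacity into any prescribed sequence of positive capacities. Finally, the NP-hardness of the four varying capacity problems is taken from the literature (Bitran and Yanasse, 1982). The combinatorial part of the argument lies in this last ingredient, which is needed for each of the four problems. The present author knows of no other proof of the theorem.

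The proof given here uses one instance and one telescoping sum, and assumes only that Partition is NP-complete. The demand is chosen to be half the capacity. A period at full production then adds one unit to the stock, and an idle period removes one. The gains weight these units by the integers to be partitioned, so the final stock is a signed sum of those integers. The conclusion is also sharper, since the demands and the capacity are fixed at one and two.

Two ideas are borrowed. Taking gains to be ratios of consecutive weights, and multiplying the balance constraints by those weights, is a special case of Waterer's rescaling. The use of one period per integer, an opening period that builds up stock, and a cost bound that forces all-or-nothing production goes back to the reduction of Florian, Lenstra and Rinnooy Kan (1980) for varying capacities. The contribution here is a choice of data for which no intermediate lot sizing problem and no distinction among the four variants is needed.

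Section 2 defines the problems, and Section 3 contains the whole proof. Section 4 records two further results that the proof does not depend on. Section 5 concludes.

## 2 Formulation

Write $N=\{1,\ldots,n\}$. Period $t\in N$ has demand $d_t>0$, capacity $C$, setup cost $f_t$, and per unit production and holding costs $p_t$ and $h_t$. The gains are positive, with $\mu_0=1$. Initial stock, where it is permitted, is bought at unit price $h_0$. All data are rational and encoded in binary.

With production $x_t$, setup indicator $y_t$ and closing stock $s_t$, the four problems share the following formulation.

$$
\begin{array}{llll}
(1) & \text{minimize} & \displaystyle z=h_0s_0+\sum_{t\in N}(p_tx_t+f_ty_t+h_ts_t) & \\
(2) & \text{subject to} & \mu_{t-1}s_{t-1}+x_t=d_t+s_t, & t\in N\\
(3) & & 0\le x_t\le Cy_t,\quad y_t\in\{0,1\}, & t\in N\\
(4) & & s_t\ge 0, & t\in N\cup\{0\}
\end{array}
$$

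Each problem adds some of the side constraints

$$
\begin{array}{lll}
(5) & s_0=0, & \\
(6) & s_n=0, & \\
(7) & x_t=Cy_t, & t\in N.
\end{array}
$$

LS-CC-G adds (5) and (6). WW-CC-G is the special case of LS-CC-G in which $p_t+h_t\ge\mu_tp_{t+1}$ for $t=1,\ldots,n-1$. DLS-CC-G adds (5), (6) and (7), while DLSI-CC-G adds (6) and (7).

Conventions vary, and the discrete problems in particular are often stated without (6). The proof below is valid whichever of the side constraints are imposed.

## 3 A polynomial reduction

An instance of Partition is a nonempty list of positive integers, indexed here as $a_2,\ldots,a_{n-1}$, with sum $2B$. The question is whether some set $S\subseteq\{2,\ldots,n-1\}$ satisfies $\sum_{t\in S}a_t=B$. This problem is NP-complete (Karp, 1972; Garey and Johnson, 1979).

Put $a_0=a_1=a_n=B$, so that $\sum_{t\in N}a_t=4B$. Define a lot sizing instance by $C=2$, $h_0=a_0$ and

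$$
(8)\qquad d_t=1,\qquad p_t=h_t=0,\qquad f_t=a_t,\qquad \mu_{t-1}=\frac{a_{t-1}}{a_t},\qquad t\in N.
$$

These data can be written down in polynomial time. They have $\mu_0=1$, and the Wagner-Whitin condition holds because both of its sides are zero. Multiplied by $a_t$, constraint (2) reads $a_ts_t-a_{t-1}s_{t-1}=a_t(x_t-1)$. Hence the constraints (2) are equivalent to

$$
(9)\qquad a_ls_l=a_0s_0+\sum_{t=1}^{l}a_t(x_t-1),\qquad l\in N.
$$

It will be shown that a set $S$ exists if and only if there is a feasible solution with $z\le 2B$.

*Suppose that $S$ exists.* Set up in exactly the periods of $S\cup\{1\}$, let $\mathbf x=2\mathbf y$ and $s_0=0$, and define $s_1,\ldots,s_n$ by (9). Period $t$ contributes $+a_t$ to the sum in (9) if it has a setup, and $-a_t$ otherwise. For $l<n$, period 1 contributes $B$, while the idle periods lie in $\{2,\ldots,n-1\}\setminus S$ and so subtract at most $B$. Thus $s_l\ge0$. For $l=n$, the setup periods and the idle periods each have total weight $2B$, so $s_n=0$. This solution satisfies all of (2)–(7) and has $z=2B$.

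*Conversely, suppose that a solution of (2)–(4) has $z\le2B$.* Its cost is $z=Bs_0+\sum_{t\in N}a_ty_t$, and (9) with $l=n$ gives $\sum_{t\in N}a_tx_t=4B+Bs_n-Bs_0$. Therefore

$$
(10)\qquad 2z=4B+Bs_0+Bs_n+\sum_{t\in N}a_t(2y_t-x_t).
$$

Every term after $4B$ is nonnegative, so each must vanish. That is, $s_0=s_n=0$, $\mathbf x=2\mathbf y$ and $z=2B$. Constraint (2) now gives $x_1\ge1$ and $x_n\le1$, so $y_1=1$ and $y_n=0$. It follows that $\sum_{t=2}^{n-1}a_ty_t=z-a_1=B$, and the setup periods other than period 1 form the required set $S$.

The first implication produces a solution that satisfies every side constraint, and the second assumes none of them. The equivalence therefore holds for each of the four problems, which proves the theorem.

**Theorem 1.** *Each of LS-CC-G, WW-CC-G, DLS-CC-G and DLSI-CC-G is NP-hard, even when $C=2$, and $d_t=1$ and $p_t=h_t=0$ for all $t\in N$.* □

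For example, the integers $1,2,3$ give setup costs $(3,1,2,3,3)$ and gains $(\mu_1,\ldots,\mu_4)=(3,\tfrac12,\tfrac23,1)$. Producing two units in each of periods 1 and 4 leaves closing stocks $(1,2,0,1,0)$ and costs $6=2B$.

## 4 Implications of the reduction

### 4.1 Discrete lot sizing

For the instance of Section 3, identity (10) shows that every solution of (2)–(7) has $z=2B$. Such a solution therefore exists if and only if the set $S$ does. This gives a hard problem in which there are no costs and only the gains vary with time.

**Corollary 1.** *It is NP-hard to decide whether an instance of DLS-CC-G with $s_0=s_n=0$ is feasible, even when $C=2$ and $d_t=1$ for all $t\in N$.* □

### 4.2 Lot sizing with inventory losses

The gains in Section 3 may exceed one. This can be avoided at the price of a larger capacity. Subset Sum asks whether some of the positive integers $a_2\le\cdots\le a_{n-1}$ sum to a given positive integer $b$, and is NP-complete (Karp, 1972; Garey and Johnson, 1979). Put

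$$
a_0=a_1=h_0=1,\qquad C=\sum_{t=1}^{n-1}a_t\ge2,\qquad a_n=Cb,
$$

and define the remaining data by (8). The sequence $a_0,\ldots,a_n$ is nondecreasing, so every gain is at most one. The constraints (2) are again equivalent to (9), and now $\sum_{t\in N}a_t=C(b+1)$.

Suppose that $S\subseteq\{2,\ldots,n-1\}$ has total weight $b$. Set up in exactly the periods of $S\cup\{1\}$, with $\mathbf x=C\mathbf y$ and $s_0=0$. Then (9) gives $a_ls_l\ge Ca_1-\sum_{t=1}^{n-1}a_t=0$ for $l<n$, and $a_ns_n=C(b+1)-C(b+1)=0$. This solution satisfies (2)–(7) and costs $b+1$.

Conversely, by (9) with $l=n$, every solution of (2)–(4) satisfies

$$
Cz=C(b+1)+(C-1)s_0+a_ns_n+\sum_{t\in N}a_t(Cy_t-x_t).
$$

If $z\le b+1$, then $s_0=s_n=0$, $\mathbf x=C\mathbf y$ and $z=b+1$. Constraint (2) gives $x_1\ge1$ and $x_n\le1<C$, so $y_1=1$ and $y_n=0$. Hence $\sum_{t=2}^{n-1}a_ty_t=b$.

**Proposition 1.** *When the constant capacity $C$ is part of the input, the four problems of Theorem 1 are NP-hard even if every gain is at most one, and $d_t=1$ and $p_t=h_t=0$ for all $t\in N$.* □

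## 5 Concluding remarks

The NP-hardness of the four constant capacity problems with inventory gains was derived in Section 3 from a single reduction. Equation (9) turns a partition into a schedule, and its consequence (10) turns a sufficiently cheap schedule into a partition. In Section 4 the same calculation was applied to feasibility of the discrete problem and to problems with losses only.

As in Waterer's theorem, the hardness established is NP-hardness in the ordinary sense, with gains that vary from period to period. No claim is made about strong NP-hardness, or about the case of a single gain common to all periods.

## References

Bitran, G. and Yanasse, H. (1982). Computational complexity of the capacitated lot size problem. *Management Science*, *28*, 1174–1186.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, *18*, 12–20.

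Florian, M., Lenstra, J., and Rinnooy Kan, A. (1980). Deterministic production planning: Algorithms and complexity. *Management Science*, *26*, 669–679.

Garey, M. and Johnson, D. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Karp, R. (1972). Reducibility among combinatorial problems. In Miller, R. and Thatcher, J. (Eds.), *Complexity of Computer Computations* (pp. 85–103). Plenum Press.

van Hoesel, C. and Wagelmans, A. (1996). An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, *42*, 142–150.

Van Vyve, M. (2003). Algorithms for single item constant capacity lotsizing problems. CORE Discussion Paper 2003/7, Université catholique de Louvain.

Waterer, H. (2006). Lot sizing with inventory gains. Technical report, Department of Engineering Science, The University of Auckland. Revised November 2006.

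Wolsey, L. (2002). Solving multi-item lot-sizing problems with an MIP solver using classification and reformulation. *Management Science*, *48*, 1587–1602.
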